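# Nearly linear-time MAP estimation in Gaussian graphical models with graph constraints for high entropy alloys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetic interactions in a high entropy alloy can be estimated by fitting a Gaussian graphical model whose inverse covariance matrix is constrained by the crystal lattice and the atom types. Liu, Wu, Irving and Li proved that a penalty decomposition method converges to the maximum a posteriori (MAP) estimate in this model, but gave no bound on its cost. We give a deterministic algorithm that stops with a certified error, at a cost polylogarithmic in the accuracy. Consider $p$ atoms in three dimensions, a fixed number of types, and moments that are bounded relative to the prior scale. For a randomly mixed alloy the algorithm uses $p\operatorname{polylog}(p/\varepsilon)$ arithmetic operations with high probability, simultaneously for all such data. This is optimal up to logarithms. For every arrangement of the atoms it uses $p^{\omega/2+\eta}\operatorname{polylog}(p/\varepsilon)$ operations, where $\omega$ is a matrix multiplication exponent and $\eta>0$ is arbitrary. A single nested dissection factorization costs $p^{2\omega/3}$. No assumption is made on the signs of the interactions or on the condition number of the estimate.

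## 1 Introduction

High entropy alloys (HEAs) place several elements, in comparable proportions, on the sites of one crystal lattice. The magnetic moment of an atom depends on its chemical surroundings. To quantify this dependence, Liu, Wu, Irving and Li (2021) introduced the conditional autoregressive model with graph constraints (CARGO). Its inverse covariance matrix vanishes between atoms that are not neighbors, and its other entries depend only on the atom types. It is a colored graphical model in the sense of Højsgaard and Lauritzen (2008).

The main result of Liu et al., their Theorem 4.4, concerns the computation of the MAP estimate. It states that a two-loop Gauss–Seidel method with a verifiable inner stopping rule has bounded iterates, and that every accumulation point is the estimate. It bounds neither the number of sweeps nor the error at termination. Each sweep diagonalizes a dense $p\times p$ matrix, where $p$ is the number of atoms.

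Better guarantees follow from general methods. Interior point methods solve determinant maximization in polynomial time (Vandenberghe et al., 1998), but even the recent semidefinite programming solver of Song and Zhang (2026) has a cost term $p^{\omega}$. Here and below, $\omega\in(2,3]$ is any constant for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. With a fixed number of types, a cutting plane method needs only logarithmically many evaluations of the objective. On a three-dimensional lattice, nested dissection performs each evaluation in $O(p^2)$ operations, or $O(p^{2\omega/3})$ with fast multiplication (George, 1973; Lipton et al., 1979; Rue and Held, 2005). This combination gives the best earlier high-accuracy bound that we know for CARGO.

Faster methods rely on structure that a fitted CARGO model need not have. Stochastic Chebyshev expansions have cost polynomial in the condition number and the inverse accuracy (Han et al., 2015). Hierarchical factorizations are quasilinear under assumptions on numerical ranks (Ho and Ying, 2016; Cambier et al., 2020). Rigorous improvements are available for elliptic operators (Schäfer et al., 2021) and for linear systems in well-shaped trusses (Kyng et al., 2018). In CARGO the interactions are disordered and of both signs. Section 5 shows that the condition number can be of order $p$ even for bounded data.

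In this article we compute the estimate with fewer operations than one nested dissection factorization needs. The table lists costs for a fixed number of types and bounded moments, omitting powers of $\log(p/\varepsilon)$.

| Method | Arrangement of types | Arithmetic operations |
|---|---|---|
| Liu et al., Theorem 4.4 | any | no bound |
| Cutting planes with nested dissection | any | $p^{2\omega/3}$ |
| **Theorem 4.5** | any | $p^{\omega/2+\eta}$, for any fixed $\eta>0$ |
| **Theorem 6.2** | random, short-range ordered, or periodic | $p$ |

With classical multiplication the worst-case exponent falls from $2$ to $3/2+\eta$. With the bound $9/4$ on the multiplication exponent quoted by Song and Zhang, it falls from about $3/2$ to about $9/8$. The nearly linear bound needs only classical multiplication.

The key fact is statistical. At the optimum the fitted total variance equals the regularized empirical total variance, so $\operatorname{tr}X^{-1}=O(p)$. Consequently a cube of side $\ell$ supports on average only $O(\ell)$ modes with eigenvalue of order $\ell^{-2}$ or less. Nested dissection retains about $\ell^2$ variables for such a cube. We retain only the slow modes, and dense linear algebra on $\ell$ modes costs no more than the volume $\ell^3$.

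Several tools are borrowed. Compressing dyadic powers of a diffusion operator and combining them by a product formula is the idea of diffusion wavelets (Coifman and Maggioni, 2006). The locality of these powers comes from the Chebyshev argument of Carne (1985). The elimination of interior variables comes from nested dissection, and the outer loop is the ellipsoid method. Our contributions are the rank bounds in terms of $\operatorname{tr}X^{-1}$, a shift that keeps this trace small throughout the optimization, and a uniform local eigenvalue count for random alloys.

Sections 2 and 3 describe the lattice and the estimator. Section 4 gives the algorithm and its analysis, and Section 5 gives the ill-conditioned example. Section 6 proves the nearly linear bound, and Section 7 discusses limitations.

## 2 HEA supercells

A supercell has $p\ge2$ atoms distributed among the cells of a torus $\mathbb T=\mathbb Z_{m_1}\times\mathbb Z_{m_2}\times\mathbb Z_{m_3}$. Each cell holds between $1$ and $\rho\le p$ atoms. Distances between cells are measured in the maximum norm, and neighboring atoms lie in cells at distance at most one. Atom $i$ has a type $s_i\in\{1,\dots,q\}$.

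The fcc, hcp and dhcp structures have this form with constant $\rho$. An arbitrary graph has this form with one cell and $\rho=p$. Thus the geometry affects only our cost bounds, and not convergence.

We remove periodicity by folding each coordinate through $z\mapsto\min(z,m_j-z)$. The atoms then occupy *sites* in $\{0,\dots,p-1\}^3$. Each site holds at most $8\rho$ atoms, and neighbors remain at distance at most one.

## 3 Method

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\langle X,Y\rangle=\operatorname{tr}(XY)$. Costs count exact operations on real numbers: arithmetic, comparisons, roots and logarithms. Fix $\eta>0$. Unless stated otherwise, implied constants and the exponent $c$ depend only on $q,\rho,\omega,\eta$.

### 3.1 Graph constraints and the MAP estimate

Let $N$ be the space of symmetric matrices $X$ such that $X_{ii}$ depends only on $s_i$, the entry $X_{ij}$ between neighbors depends only on $\{s_i,s_j\}$, and all other entries vanish. This is the linear space used in Proposition 4.3 of Liu et al. Its dimension is $d\le q(q+3)/2$, and $\Pi_N$ denotes the orthogonal projection onto it. We have $I\in N$, and $DXD\in N$ whenever $X,D\in N$ and $D$ is diagonal.

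Given moments $x$, put $S=xx^T$. For a Wishart prior with scale $B\succ0$ and $\nu>p$ degrees of freedom, the MAP estimate minimizes
$$-(\nu-p)\log\det X+\langle B^{-1}+S,X\rangle$$
over positive definite $X\in N$. Let $\mu>0$ be a known number with $B^{-1}+S\succeq\mu I$, and put $C=(B^{-1}+S)/\mu$. The estimate equals $(\nu-p)X^\star/\mu$, where
$$X^\star=\arg\min\{F(X):X\in N,\ X\succ0\},\qquad F(X)=\langle C,X\rangle-\log\det X. \tag{1}$$
Since $C\succeq I$, the function $F$ has compact level sets. It is strictly convex, so $X^\star$ exists and is unique. The input consists of the supercell and the entries of $C$ on the diagonal and the edges.

### 3.2 Trace bounds

Let $K\ge1$ be the largest, over types, of the average of $C_{ii}$ over the atoms of that type. If $B=bI$ and $\mu=1/b$, then $K\le1+b\max_i x_i^2$. So $K$ does not grow with $p$ when the moments are bounded.

**Lemma 3.1.** *We have $\operatorname{tr}X^\star\le p$ and $\operatorname{tr}(X^\star)^{-1}\le Kp$.*

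*Proof.* Optimality means that $C-(X^\star)^{-1}$ is orthogonal to $N$. Pairing with $X^\star$ gives $\operatorname{tr}X^\star\le\langle C,X^\star\rangle=p$. Pairing with $I$ gives $\operatorname{tr}(X^\star)^{-1}=\operatorname{tr}C\le Kp$. ∎

## 4 Multiscale algorithm and convergence analysis

The algorithm has two loops. The inner loop evaluates $\log\det A$ when $\operatorname{tr}A^{-1}$ is small. The outer loop solves (1) using only such evaluations.

### 4.1 Coarsening method for the log-determinant

A *grid matrix* is a symmetric matrix whose indices are distributed among sites of $\mathbb Z^3$, with zero blocks between sites at distance more than one. An *$\ell$-box* is a cube $\ell z+\{0,\dots,\ell-1\}^3$ with $z\in\mathbb Z^3$. For a union $Q$ of $\ell$-boxes, $Q^+$ is obtained by adding all adjacent $\ell$-boxes.

For a set $Q$ of sites, let $P_Q$ be the coordinate projection. Let $A_Q$ be the principal submatrix, padded with zeros when it appears in a product. Let $n_A(Q,\lambda)$ be the number of eigenvalues of the unpadded $A_Q$ that are at most $\lambda$. We use four facts.

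**(a) Counting.** By interlacing, $n_A(Q,\lambda)$ is nondecreasing in $Q$. If $A\succ0$, then $(A_Q)^{-1}\preceq(A^{-1})_Q$, so
$$n_A(Q,\lambda)\le\lambda\operatorname{tr}(P_QA^{-1}). \tag{2}$$

**(b) Block structure.** A matrix with the block pattern of a grid matrix, symmetric or not, is a sum of 27 block diagonals. Its norm is therefore at most 27 times its largest block norm. A polynomial of degree $m$ in a grid matrix with block sizes $r_z$ can be evaluated in $m^{O(1)}\sum_z r_z^\omega$ operations.

**(c) Locality.** Fix an integer $w\ge2$, and put
$$\delta=2e^{-w^2/2},\qquad \ell_i=w2^i.$$
Let $m=4^i$. We have $h^m=\mathbb E\,T_{|Z|}(h)$, where $T_j$ is the Chebyshev polynomial and $Z$ is a sum of $m$ independent signs. By Hoeffding's inequality, some polynomial $\pi_i$ of degree at most $\ell_i$ satisfies $|h^m-\pi_i(h)|\le\delta$ on $[-1,1]$.

Let $H$ be a grid matrix with $\|H\|\le1$. Then $\pi_i(H)$ has zero blocks between nonadjacent $\ell_i$-boxes. For a union $Q$ of such boxes, $P_Q\pi_i(H)=P_Q\pi_i(H_{Q^+})$, and hence
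$$\|P_QH^m-P_Q(H_{Q^+})^m\|\le2\delta. \tag{3}$$

**(d) Compression.** A *$\theta$-range* of a matrix $W$ is a matrix $V$ with orthonormal columns that has two properties. First, $\|(I-VV^T)W\|\le2\theta$. Second, $V$ has no more columns than $W$ has singular values exceeding $\theta$. One obtains it by diagonalizing $WW^T$ with backward error $\theta^2$ and keeping the eigenvalues above $2\theta^2$.

A symmetric $r\times r$ matrix of bounded norm can be diagonalized deterministically, with backward error and loss of orthogonality at most $\zeta$, in $O(r^\omega\log r+r^2\operatorname{polylog}(r/\zeta))$ operations (Sobczyk, 2025). Exact orthonormalization, completion of bases and Cholesky factorization cost $O(r^\omega)$ (Demmel et al., 2007).

The next lemma replaces a grid matrix by one on a coarser grid.

**Lemma 4.1.** *Let $A$ be a grid matrix of order at most $p$, with at most $r$ indices per site and $aI\preceq A\preceq I$, where $0<a\le1$. Let $t\ge1$, $k=\ell_t$ and $\delta_i=10^{5i}\delta$. Suppose that $w^2\ge\log p$ and $\delta_t\le a/1000$. One can compute a number $y$ and a grid matrix $A'$ of order at most $p$, whose sites are the $k$-boxes, such that the following hold.*

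*(i) $(a/4)I\preceq A'\preceq I$ and $|\log\det A-\log\det A'-y|=O(p\delta_t/a)$.*

*(ii) $A'$ has $O(w^4k^2r)$ indices per site.*

*(iii) For every union $Q$ of $k$-boxes and every $\lambda>0$,*
$$n_{A'}(Q,\lambda)\le64\,n_A(Q^+,8w^4\lambda/k^2).$$

*(iv) The cost is $w^{O(1)}\sum_{i=0}^t\big(p+\sum_{\mathsf b}r_{\mathsf b}^\omega\big)$, where $\mathsf b$ runs over the $\ell_i$-boxes and*
$$r_{\mathsf b}\le\min\{\ell_i^3r,\ n_A(\mathsf b^+,w^4/\ell_i^2)\}. \tag{4}$$

*Proof.* Put $H=I-A$. The hypothesis on $\delta_t$ implies $t=O(w^2)$.

*Step 1: compressed powers.* For $0\le i\le t$ we construct a grid matrix $M_i$ on the $\ell_i$-boxes. Its block sizes $r_{\mathsf b}$ will satisfy (4), and
$$\|U_iM_iU_i^T-H^{4^i}\|\le\delta_i. \tag{5}$$
Here $U_i$ has orthonormal columns and is block diagonal with respect to the $\ell_i$-boxes. It is used only in the analysis.

Start with $M_0=H$ and $U_0=I$. Then (4) holds because $w^4/\ell_0^2\ge1$.

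Given $M_i$, put $m=4^{i+1}$. Form $M_i^4$, group its indices into $\ell_{i+1}$-boxes, and delete the blocks between nonadjacent boxes. Call the result $M'$. Before the deletion, the error against $H^m$ is at most $(1+\delta_i)^4-1\le5\delta_i$. The deletion commutes with conjugation by $U_i$ and fixes $\pi_{i+1}(H)$. By (b),
$$\|U_iM'U_i^T-H^m\|\le27(5\delta_i+\delta)+\delta\le163\delta_i.$$

For each box take a $\theta$-range of its block row in $M'$, with $\theta=166\delta_i$. Let $V$ be the direct sum of these ranges, and set $M_{i+1}=V^TM'V$ and $U_{i+1}=U_iV$. By (b), $\|(I-VV^T)M'\|\le54\theta$. Hence
$$\|M'-VV^TM'VV^T\|\le108\theta, \tag{6}$$
which proves (5) for $i+1$.

By (3), $P_{\mathsf b}U_iM'U_i^T$ is within $163\delta_i+2\delta$ of $P_{\mathsf b}(H_{\mathsf b^+})^m$. The matrix $(H_{\mathsf b^+})^m$ has at most $n_A(\mathsf b^+,w^2/m)$ eigenvalues above $\delta$. So the block row has at most this many singular values above $\theta$. Since $w^2/m=w^4/\ell_{i+1}^2$ and compression never adds indices, (4) follows.

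*Step 2: elimination.* From now on let $m=4^t$ and $U=U_t$. Let $E$ be $M_t$ with its diagonal blocks replaced by zero. Take a $2\delta_t$-range $V_{\mathsf b}$ of each block row of $E$, and define
$$\Pi=\bigoplus_{\mathsf b}V_{\mathsf b}V_{\mathsf b}^T,\qquad \widetilde M=M_t-E+\Pi E\Pi,\qquad \widetilde A=\tfrac12(I-\widetilde M).$$
As in (6), $\|\widetilde M-M_t\|\le216\delta_t$. Therefore
$$\|U\widetilde MU^T-H^m\|\le217\delta_t. \tag{7}$$
Since $0\preceq H^m\preceq(1-a)I$, we obtain $(a/4)I\preceq\widetilde A\preceq I$.

Complete each $V_{\mathsf b}$ to an orthonormal basis. In $\widetilde A$, the added coordinates interact only with coordinates of the same box. Eliminate them, and let $A'$ be the Schur complement. Only diagonal blocks change, so $A'$ is a grid matrix. Moreover, for every union $Q$ of boxes, $(A'_Q)^{-1}$ is a principal submatrix of $(\widetilde A_Q)^{-1}$ in the new basis. This gives the spectral bounds in (i), and interlacing gives
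$$n_{A'}(Q,\lambda)\le n_{\widetilde A}(Q,\lambda). \tag{8}$$

*Step 3: the determinant.* Let $\varphi(h)=\log(1+h+h^2+h^3)$. Factoring $1-h^4$ repeatedly yields
$$\log\det A=\log\det(I-H^m)-\sum_{i<t}\operatorname{tr}\varphi(H^{4^i}).$$
By (7) and Weyl's inequality, the first term is within $O(p\delta_t/a)$ of
$$\log\det(I-U\widetilde MU^T)=\log\det(2\widetilde A).$$
The difference $\log\det(2\widetilde A)-\log\det A'$ is computed exactly from the eliminated blocks.

The function $\varphi$ is Lipschitz on $[-0.1,1.1]$ and $\varphi(0)=0$. So (5) shows that $\operatorname{tr}\varphi(M_i)$ is within $O(p\delta_i)$ of $\operatorname{tr}\varphi(H^{4^i})$. On this interval, $1+h+h^2+h^3$ lies in $[0.9,4.7]$. Expanding the logarithm about $3$ approximates $\varphi$ within $\delta$ by a polynomial of degree $O(w^2)$, which we evaluate at $M_i$. Collecting these terms defines $y$ and proves (i). Facts (b) and (d) give (iv).

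*Step 4: the size of $A'$.* Let $P=P_{\mathsf b}$ for a $k$-box $\mathsf b$. Splitting walks at their first exit from the box gives
$$PH^m(I-P)=\sum_{j=0}^{m-1}(H_{\mathsf b})^j\,PH(I-P)\,H^{m-1-j}(I-P). \tag{9}$$
Only boundary sites interact with the exterior, so $PH(I-P)$ has rank at most $6k^2r$.

For $v\in\{2,4,8,\dots,m\}$, $v/2\le j<v$ and $h=e^{-u}\in(0,1]$, we have
$$h^j=\sum_{l\ge0}(1-j/v)^l\,\frac{e^{-vu}(vu)^l}{l!}.$$
The terms with $l\ge l_0=\lceil\log_2(m/\delta)\rceil$ sum to at most $2^{-l_0}\le\delta/m$. All terms extend continuously to $h=0$. Thus every power $h^j$ with $0\le j<m$ is within $\delta/m$, uniformly on $[0,1]$, of one fixed space of functions of dimension at most $1+2tl_0=O(w^4)$.

Substitute these approximations for $(H_{\mathsf b})^j$ in (9). The total error is at most $\delta$. The columns of the resulting matrix lie in a sum of $O(w^4)$ linear images of the range of $PH(I-P)$, so its rank is $O(w^4k^2r)$. By (5), the block row of $E$ has at most this many singular values above $2\delta_t$. This proves (ii).

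*Step 5: eigenvalue counts.* For $\lambda<a/4$ the left side of (iii) is zero.

Suppose $a/4\le\lambda\le1/8$. By (3) and (7), $P_QU\widetilde MU^TP_Q$ is within $219\delta_t\le\lambda$ of $P_Q(H_{Q^+})^mP_Q$. By (8), Weyl's inequality and interlacing, $n_{A'}(Q,\lambda)$ is at most the number of eigenvalues of $(H_{Q^+})^m$ that are at least $1-3\lambda$. Since $1-3\lambda\ge e^{-4\lambda}$, this number is at most $n_A(Q^+,4\lambda/m)$. As $m=k^2/w^2$, (iii) follows.

Suppose $\lambda>1/8$. By (4),
$$n_{A'}(Q,\lambda)\le\sum_{\mathsf b\subset Q}r_{\mathsf b}\le\sum_{\mathsf b\subset Q}n_A(\mathsf b^+,w^4/k^2).$$
Divide the boxes into 64 classes according to their coordinates modulo 4. Within a class, the sets $\mathsf b^+$ are disjoint and do not interact. By (a), each class contributes at most $n_A(Q^+,w^4/k^2)$. This proves (iii). ∎

Applying the lemma a bounded number of times completes the inner loop.

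**Proposition 4.2.** *Let $A\in N$ satisfy $0\prec A\preceq I$ and $\operatorname{tr}A^{-1}\le\tau$, with $\tau$ given. For $0<\zeta\le1/2$, a deterministic algorithm computes $\log\det A$ within $\zeta$ in $O(\tau^{\omega/2+\eta}\log^c(\tau/\zeta))$ operations. Suppose in addition that, for some $\beta\ge1$,*
$$n_A(Q,\lambda)\le\beta\lambda\ell^3\quad\text{for every cube $Q$ of side $\ell\ge1$ and every }\lambda\ge\ell^{-2}. \tag{10}$$
*Then the same algorithm uses $O(\beta^2\tau\log^c(\tau/\zeta))$ operations.*

*Proof.* Note that $\tau\ge p$. Put $R=\lceil2/\eta\rceil$ and $t=\lceil(\log_2p)/R\rceil$. Choose $w=O(\sqrt{\log(\tau/\zeta)})$ so that $\delta_t$ is at most a sufficiently small constant times $\zeta/(R4^Rp\tau)$.

Starting from $A^{(0)}=A$ on the folded supercell, apply Lemma 4.1 a total of $R$ times. Its hypotheses hold because $A^{(j)}\succeq4^{-j}\tau^{-1}I$. Since $k^R\ge p$, the last application has a single occupied $k$-box. There $E=0$, so $A^{(R)}$ is empty. The sum of the $R$ numbers $y$ is within $\zeta$ of $\log\det A$.

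Write $\lesssim$ for an inequality up to a factor $O(\log^c(\tau/\zeta))$. Consider stage $i$ of the application to $A^{(j)}$. Its boxes have side $\ell=k^j\ell_i$ in the original grid. Part (ii) of the lemma and (4) give
$$\max_{\mathsf b}r_{\mathsf b}\lesssim\ell_i^3k^{2j}\le k\ell^2. \tag{11}$$

Next apply part (iii) of the lemma $j$ times to the second bound in (4). The added layers have total thickness $\ell+k^j+\dots+k\le2\ell$. Hence, if $\mathsf b^*$ is the concentric cube of side $5\ell$,
$$r_{\mathsf b}\le64^R\,n_A\big(\mathsf b^*,(8w^4)^R/\ell^2\big). \tag{12}$$
Each site belongs to at most 125 of the cubes $\mathsf b^*$. By (2),
$$\sum_{\mathsf b}r_{\mathsf b}\lesssim\tau/\ell^2. \tag{13}$$
Since $\omega/2\ge1$ and $k\le2wp^{1/R}$, the bounds (11) and (13) imply
$$\sum_{\mathsf b}r_{\mathsf b}^\omega\le\Big(\max_{\mathsf b}r_{\mathsf b}\cdot\sum_{\mathsf b}r_{\mathsf b}\Big)^{\omega/2}\lesssim(k\tau)^{\omega/2}\lesssim\tau^{\omega/2+\eta}.$$
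Under (10), inequality (12) gives $r_{\mathsf b}\lesssim\beta\ell$. In that case
$$\sum_{\mathsf b}r_{\mathsf b}^\omega\le\sum_{\mathsf b}r_{\mathsf b}^3\lesssim(\beta\ell)^2\,\tau/\ell^2=\beta^2\tau.$$
There are $O(\log p)$ stages, so part (iv) of the lemma gives both cost bounds. ∎

### 4.2 Shifted ellipsoid method for the MAP estimate

Proposition 4.2 gives no guarantee for an indefinite matrix, and it is slow for a nearly singular one. The outer loop must avoid both. We first obtain derivatives and a safe step length from log-determinants.

**Lemma 4.3.** *Let $A\in N$ satisfy $0\prec A\preceq I/2$ and $\operatorname{tr}A^{-1}\le\tau$, and let $\lambda$ be its least eigenvalue. The following can be computed from log-determinants of matrices $A'\in N$ with $0\prec A'\preceq I$ and $\operatorname{tr}(A')^{-1}\le2\tau$.*

*(i) For $E\in N$ with $\|E\|\le1$ and $0<\zeta\le1$, the value $\langle A^{-1},E\rangle$ within $\zeta$. This takes two evaluations with accuracy $(\zeta/\tau)^{O(1)}$.*

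*(ii) A number $\widehat\lambda\in[\lambda/32,\lambda/2]$. This takes $O(\log p)$ evaluations with accuracy $\exp(-O(\log^2\tau))$.*

*Proof.* Any perturbation of $A$ within $N$ of norm at most $1/(2\tau)$ lies between $A/2$ and $I$, so it is admissible.

For (i), take $h=\zeta/(2p\tau^2)$. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$,
$$\left|\frac{\log\det(A+hE)-\log\det A}{h}-\langle A^{-1},E\rangle\right|\le ph\tau^2=\zeta/2.$$
Accuracy $h\zeta/4$ in each evaluation suffices.

For (ii), take $m=\lceil\log_2p\rceil$ and $h=1/(2m\tau)$. Let $\lambda_i$ be the eigenvalues of $A$. The mean value theorem for finite differences gives numbers $\xi_i\in[\lambda_i,\lambda_i+mh]\subset[\lambda_i,2\lambda_i]$ with
$$Z:=\frac{1}{(m-1)!\,h^m}\sum_{j=0}^m(-1)^{j+1}\binom mj\log\det(A+jhI)=\sum_i\xi_i^{-m}.$$
Thus $1\le(2\lambda)^{-m}\le Z\le(\lambda/2)^{-m}$. Accuracy $\frac12(h/2)^m$ in each evaluation gives an estimate $\widehat Z$ within $1/2$ of $Z$. Then $\widehat Z^{-1/m}\in[\lambda/4,4\lambda]$, and we take $\widehat\lambda=\widehat Z^{-1/m}/8$. ∎

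Define
$$\Omega=\Big\{X\in N:\ \operatorname{tr}X\le2p,\quad X_{ii}\ge\tfrac1{2Kp},\quad X_{ij}^2\le X_{ii}X_{jj}\ \text{ for all }i,j\Big\}.$$
The last conditions say that the $2\times2$ principal submatrices are positive semidefinite. So $\Omega$ is convex, and a point outside it can be separated from it in $O(p)$ operations. On $\Omega$ we have $\|X\|_F\le\operatorname{tr}X\le2p$. By Lemma 3.1, $\Omega$ contains the Frobenius ball in $N$ of radius $1/(2Kp)$ about $X^\star$.

Points of $\Omega$ may be indefinite, and we correct them by a diagonal shift. Put
$$\Delta=27\rho,\qquad\Gamma=16(Kp)^3,\qquad G(Y)=\Pi_N(C-Y^{-1}).$$

**Lemma 4.4.** *Given $X\in\Omega$ and $0<\zeta\le1$, one can compute a positive definite $Y\in N$ such that $\operatorname{tr}Y\le2(1+\Delta)p$ and*
$$\langle G(Y),X^\star-X\rangle\le-\|G(Y)\|_F^2/\Gamma. \tag{14}$$
*One can also compute $\widehat G\in N$ with $\|\widehat G-G(Y)\|_F\le\zeta$. This takes $O(\log^2(2Kp))$ calls to Proposition 4.2, each with $\tau=O(Kp)$ and accuracy $\exp(-O(\log^2(2Kp/\zeta)))$.*

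*Proof.* Let $D$ be the diagonal part of $X$. For $0\le\gamma\le\Delta$ put
$$A_\gamma=\frac{D^{-1/2}XD^{-1/2}+\gamma I}{4\Delta}\in N,\qquad u(\gamma)=\frac{\operatorname{tr}A_\gamma^{-1}}{4\Delta}=\langle D,(X+\gamma D)^{-1}\rangle.$$
The matrix $D^{-1/2}XD^{-1/2}$ has unit diagonal, entries in $[-1,1]$, and at most $\Delta$ nonzero entries per row. Its spectrum lies in $[2-\Delta,\Delta]$. Hence $A_\gamma\preceq I/2$, $A_\Delta\succ0$ and $u(\Delta)\le p/2$.

Start from $\gamma=\Delta$. By Lemma 4.3, estimate $u(\gamma)$ within $Kp$. Stop if $\gamma=0$ or if the estimate is at least $3Kp$. Otherwise compute $\widehat\lambda$ for $A_\gamma$, replace $\gamma$ by $\max(0,\gamma-4\Delta\widehat\lambda)$, and repeat.

A step is taken only when $u(\gamma)<4Kp$, and the new matrix is at least $A_\gamma/2$. So $A_\gamma\succ0$ and $u(\gamma)\le8Kp$ hold throughout, and Lemma 4.3 always applies with $\tau=32\Delta Kp$. Each step that does not reach $\gamma=0$ multiplies the least eigenvalue by at most $31/32$. That eigenvalue is never below $1/\tau$, so there are $O(\log\tau)$ steps.

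Let $Y=X+\gamma D$ at termination. The trace bound is immediate. Either $\gamma=0$, or
$$u(\gamma)\ge2Kp\ge K\operatorname{tr}D\ge\langle C,D\rangle,$$
where the last inequality holds because $D$ is constant on types. In both cases $\gamma\langle G(Y),D\rangle\le0$.

Put $W=(X^\star)^{-1}-Y^{-1}$. Then $G(Y)=\Pi_NW$ and $Y-X^\star=YWX^\star$. Therefore
$$J(Y):=\langle G(Y),Y-X^\star\rangle=\operatorname{tr}(WYWX^\star)\ge\frac{\|G(Y)\|_F^2}{\|Y^{-1}\|\,\|(X^\star)^{-1}\|}. \tag{15}$$
We have $\|Y^{-1}\|\le2Kp\,u(\gamma)\le16(Kp)^2$, and $\|(X^\star)^{-1}\|\le Kp$ by Lemma 3.1. Since
$$\langle G(Y),X^\star-X\rangle=-J(Y)+\gamma\langle G(Y),D\rangle,$$
inequality (14) follows.

Finally, let $E_1,\dots,E_d$ be an orthonormal basis of $N$. Then
$$\langle Y^{-1},E_j\rangle=\langle A_\gamma^{-1},D^{-1/2}E_jD^{-1/2}\rangle/(4\Delta).$$
The matrix $D^{-1/2}E_jD^{-1/2}$ belongs to $N$ and has norm at most $2Kp$. After rescaling it, Lemma 4.3(i) gives each coordinate of $G(Y)$ within $\zeta/d$. ∎

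We can now state the full procedure.

> **Algorithm 1.** Shifted ellipsoid method for Problem (1).
>
> Given $0<\varepsilon\le1$, set $\sigma=\varepsilon/(6\Delta p)$ and $\zeta=\sigma^2/(24p\Gamma)$. Let $\mathcal E$ be the ball of radius $2p$ about the origin in $N$. Repeat the following steps.
>
> 1. Let $X$ be the center of $\mathcal E$.
> 2. If $X\notin\Omega$, take a nonzero $\widehat G\in N$ with $\langle\widehat G,W-X\rangle\le0$ for all $W\in\Omega$.
> 3. If $X\in\Omega$, compute $Y$ and $\widehat G$ by Lemma 4.4. If $\|\widehat G\|_F\le\sigma$, return $\widehat X=Y$.
> 4. Replace $\mathcal E$ by the ellipsoid of least volume containing $\{W\in\mathcal E:\langle\widehat G,W-X\rangle\le0\}$.

Step 4 has a closed form costing $O(d^2)$, and it multiplies the volume by at most $e^{-1/(2d+2)}$ (Grötschel et al., 1988). For $d=1$ it is bisection.

**Theorem 4.5.** *Let $L=\log(2Kp/\varepsilon)$. For every arrangement of types and all data, the following statements hold.*

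*(i) Algorithm 1 stops after $O(d^2L)$ iterations, with an absolute implied constant.*

*(ii) Its output is positive definite, lies in $N$, and satisfies*
$$F(\widehat X)-F(X^\star)\le\varepsilon,\qquad\big\|(X^\star)^{-1/2}\widehat X(X^\star)^{-1/2}-I\big\|_F^2\le3\varepsilon.$$

*(iii) Its total cost is $O\big((Kp)^{\omega/2+\eta}L^c\big)$.*

*Proof.* For (i), let $\mathcal B$ be the ball in $N$ of radius $\sigma/(8\Gamma)$ about $X^\star$. It lies in $\Omega$. So it lies in the initial ellipsoid and survives every cut from Step 2.

Suppose that Step 3 does not return. Then $\|\widehat G\|_F>\sigma$ and $\|G(Y)\|_F\ge\|\widehat G\|_F/2$. Since $\|X-X^\star\|_F\le3p$, inequality (14) gives
$$\langle\widehat G,X^\star-X\rangle\le-\frac{\|\widehat G\|_F^2}{4\Gamma}+\frac{\sigma^2}{8\Gamma}\le-\frac{\sigma}{8\Gamma}\|\widehat G\|_F.$$
So $\mathcal B$ survives this cut as well. Comparing volumes bounds the number of cuts by $2d(d+1)\log(16p\Gamma/\sigma)$. This is $O(d^2L)$ because $\rho\le p$.

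For (ii), at termination we have $\|G(\widehat X)\|_F\le2\sigma$ and
$$\|\widehat X-X^\star\|_F\le\operatorname{tr}\widehat X+p\le3\Delta p.$$
Thus the quantity in (15) satisfies $J(\widehat X)\le\varepsilon$. Convexity gives $F(\widehat X)-F(X^\star)\le J(\widehat X)$.

Let $\lambda_i>0$ be the eigenvalues of $(X^\star)^{-1}\widehat X$. Then $J(\widehat X)=\sum_i(\lambda_i-1)^2/\lambda_i$. As $J(\widehat X)\le1$, every $\lambda_i$ is at most $3$. Hence $\sum_i(\lambda_i-1)^2\le3\varepsilon$.

For (iii), part (i) and Lemma 4.4 show that there are $O(L^3)$ calls to Proposition 4.2. Each has $\tau=O(Kp)$ and accuracy $\exp(-O(L^2))$. The remaining work is $O(pL^c)$. ∎

## 5 An ill-conditioned example

If bounded $K$ forced a bounded condition number, ordinary polynomial approximation would already give nearly linear time. The next result shows that it does not. The mechanism is the classical condensation of Gaussian fields in three dimensions; see Künsch (1981).

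**Proposition 5.1.** *Consider the simple cubic torus $\mathbb Z_m^3$ with $m\ge3$, and let $C=I+(K-1)\mathbf1\mathbf1^T$. If $K$ exceeds an absolute constant, then $X^\star$ has condition number at least $p/2$ for every arrangement of types.*

*Proof.* Let $\mathsf L$ be the graph Laplacian. With a single type, the minimizer has the form $X=aI+b\mathsf L$ with $a>0$. Its inverse $Z$ is invariant under the symmetries of the torus, which act transitively on vertices and on edges. The optimality conditions therefore say that $Z$ agrees with $C$ on the diagonal and on every edge. So $X$ is the minimizer for every arrangement. Also $\operatorname{tr}Z=Kp$ and $\langle\mathsf L,Z\rangle=6p$.

The nonzero eigenvalues of $\mathsf L$ satisfy $\lambda_z\ge16\|z\|_2^2/m^2$, where $z\ne0$ and $|z_j|\le m/2$. So the average of $1/\lambda_z$ is at most an absolute constant $c_0$. The function $\lambda/(a+b\lambda)$ increases on the spectrum, and Chebyshev's sum inequality gives
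$$\sum_{z\ne0}\frac1{a+b\lambda_z}\le c_0\sum_{z\ne0}\frac{\lambda_z}{a+b\lambda_z}=6c_0p.$$
If $K\ge12c_0$, the remaining eigenvalue $1/a$ of $Z$ is at least $Kp/2$. The least eigenvalue of $Z$ is at most $K$. ∎

## 6 Application to HEAs

The bound in Theorem 4.5 allows the slow modes to gather in a small region. We now show that this does not happen in a well-mixed alloy.

Assume that every cell holds exactly $\rho$ atoms and that translations of $\mathbb T$ preserve the neighbor graph. Call a random arrangement of types *homogeneous* in either of two cases.

1. Its law is translation invariant, and the types on any two sets of cells at distance more than one are independent.
2. It is uniform among the arrangements with a prescribed number of atoms of each type.

The first case includes independent, identically distributed types. It also includes short-range order and periodic order, with the cells chosen large enough. The second case includes the equiatomic random solid solution.

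The matrices visited by Algorithm 1 depend on the arrangement, so we need (10) for all matrices at once. The proof uses finite-range Chebyshev filters, in the spirit of Bauerschmidt (2013), and the coloring argument of Janson (2004).

**Lemma 6.1.** *A homogeneous arrangement has the following property with probability at least $1-p^{-10}$. Every $A\in N$ with $0\prec A\preceq I$ satisfies (10) with $\beta=O(p^{-1}\operatorname{tr}A^{-1}\log^4p)$.*

*Proof.* *Step 1: filters.* For an integer $\ell\ge1$, define the Fejér polynomial
$$\psi_\ell(a)=\frac{1-T_\ell(1-2a)}{2\ell^2a}=\frac{\sin^2\ell\vartheta}{\ell^2\sin^2\vartheta},\qquad a=\sin^2\vartheta,\quad 0\le\vartheta\le\pi/2.$$
It has degree $\ell-1$. On $[0,1]$, and for every integer $g\ge1$,
$$0\le\psi_{g\ell}(a)\le\psi_\ell(a)\le\min\Big(1,\frac1{\ell^2a}\Big),\qquad\psi_\ell(a)\ge\frac{1-\ell^2a}{3}. \tag{16}$$
The first chain follows from $|\sin gu|\le g|\sin u|$. For the last inequality it suffices to consider $a\le\ell^{-2}$. There $\ell\vartheta\le\pi/2$, so $\psi_\ell(a)\ge4/\pi^2$.

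Let $0\preceq A\preceq I$. If a unit vector $v$ has $v^TAv\le1/(2\ell^2)$, then $v^T\psi_\ell(A)v\ge1/6$. Summing over eigenvectors of $A_Q$ gives
$$n_A\big(Q,1/(2\ell^2)\big)\le6\operatorname{tr}(P_Q\psi_\ell(A)). \tag{17}$$
Let $Q_\ell(z)$ be the ball of radius $\ell$ about $z$ in $\mathbb T$, and put
$$Y_\ell(z)=\operatorname{tr}\big(P_{Q_\ell(z)}\psi_\ell(A)\big).$$

*Step 2: concentration.* Consider first case 1. Let $\Lambda=c_1\log p$, with $c_1$ a large constant, and let $g=\lceil640\Lambda\rceil$. Fix an integer $1\le\kappa\le4p$ and put $\beta_0=1000\rho\kappa g^2$. Fix also the $q(q+3)/2$ parameters of $A$, each a multiple of $1/(4p^3)$ in $[-1,1]$. The matrix $A$ is then a function of the arrangement.

For a scale $\ell=g^j\le p$, let $\xi_z$ be $Y_\ell(z)/(\beta_0\ell)$ truncated to $[0,1]$. These variables have a common mean $\bar\xi$. Each $\xi_z$ depends only on the types within distance $2\ell-1$ of $z$.

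Put $v=|Q_\ell(z)|$ and $\chi=64v$. Since $|Q_{4\ell}(z)|\le\chi$, we can color $\mathbb T$ with $\chi$ colors so that cells of equal color are more than $4\ell$ apart. The variables of one color are then independent. Hölder's inequality over the colors gives, for any $Q\subset\mathbb T$,
$$\mathbb E\exp\Big(\pm\chi^{-1}\sum_{z\in Q}\xi_z\Big)\le\exp\big(\chi^{-1}(e^{\pm1}-1)\bar\xi|Q|\big).$$
By Markov's inequality, each of the bounds
$$\sum_{z\in Q}\xi_z\le2\bar\xi|Q|+\chi\Lambda,\qquad\sum_{z\in\mathbb T}\xi_z\ge\tfrac12\bar\xi|\mathbb T|-\chi\Lambda$$
fails with probability at most $e^{-\Lambda}$. Together they imply
$$\sum_{z\in Q}\xi_z\le4\frac{|Q|}{|\mathbb T|}\sum_{z\in\mathbb T}\xi_z+320v\Lambda. \tag{18}$$

We require (18) for every choice of the parameters, of $\kappa$ and of $\ell$, and for every ball $Q$ of radius $2g\ell$. There are $p^{O(q^2)}$ such choices. For large $c_1$, all these inequalities hold except with probability $p^{-10}(p+1)^{-q}$.

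In case 2, draw the types independently with probabilities equal to the prescribed proportions. The prescribed counts are a mode of the multinomial distribution, so they have probability at least $(p+1)^{-q}$. Conditioning on them leaves a failure probability of at most $p^{-10}$.

For the rest of the proof, assume that all the inequalities (18) hold.

*Step 3: induction on the scale.* Suppose that $A$ has parameters as in Step 2, that $0\prec A\preceq I$, and that $\operatorname{tr}A^{-1}\le\kappa p$. We claim that
$$Y_\ell(z)\le\beta_0\ell\qquad\text{for all }z\text{ and all }\ell=g^j. \tag{19}$$
For $\ell=1$ we have $Y_1\le27\rho$, and for $\ell>p$ we have $Y_\ell\le p$.

Suppose (19) holds at a scale $\ell\le p$. Then no truncation occurs at that scale. Also, by (16),
$$\sum_zY_\ell(z)=v\operatorname{tr}\psi_\ell(A)\le v\kappa p/\ell^2.$$
Each cell of $Q_{g\ell}(z)$ lies in exactly $v$ balls of radius $\ell$. Their centers belong to $Q=Q_{2g\ell}(z)$, and $|Q|\le125g^3\ell^3$. Using (16), (18) and $p=\rho|\mathbb T|$, we obtain
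$$Y_{g\ell}(z)\le\frac1v\sum_{z'\in Q}Y_\ell(z')\le500\rho\kappa g^3\ell+320\Lambda\beta_0\ell\le\beta_0g\ell.$$
This proves (19).

Now let $Q$ be a cube of any side $\ell$ in the folded grid, and let $\lambda\ge\ell^{-2}$. If $\lambda>1/2$, then $n_A(Q,\lambda)\le16\rho\lambda\ell^3$.

Otherwise let $h$ be the largest power of $g$ with $2h^2\lambda\le1$. Then $h\le\ell$ and $h^{-2}<2g^2\lambda$. The preimage of $Q$ in $\mathbb T$ is covered by at most $64(\ell/h)^3$ balls of radius $h$. By (17) and (19),
$$n_A(Q,\lambda)\le384\,\beta_0\ell^3/h^2=O(\kappa g^4\lambda\ell^3).$$

*Step 4: general parameters.* Let $A\in N$ with $0\prec A\preceq I$ be arbitrary. If $\operatorname{tr}A^{-1}>p^2$, then (10) holds trivially with $\beta=p$.

Otherwise round the parameters of $A/2$ to multiples of $1/(4p^3)$, obtaining $A^\circ\in N$. Then
$$\|A^\circ-A/2\|\le1/(4p^2)\le\lambda_{\min}(A)/4,$$
so $A/4\preceq A^\circ\preceq A$. Step 3 applies to $A^\circ$ with $\kappa=\lceil4p^{-1}\operatorname{tr}A^{-1}\rceil\le4p$. Since $n_A\le n_{A^\circ}$, the lemma follows. ∎

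**Theorem 6.2.** *For a homogeneous arrangement, the following holds with probability at least $1-p^{-10}$. For all data, all priors as in Section 3.1 and all $0<\varepsilon\le1$, Algorithm 1 returns an estimate satisfying Theorem 4.5(ii) in*
$$O\big(K^3\,p\,\log^c(2Kp/\varepsilon)\big)$$
*operations. Classical matrix multiplication suffices.*

*Proof.* Work on the event of Lemma 6.1, which involves only the arrangement. By Lemma 4.4, every matrix passed to Proposition 4.2 lies in $N$ and satisfies $0\prec A\preceq I$ and $\operatorname{tr}A^{-1}=O(Kp)$. So (10) holds with $\beta=O(K\log^4p)$. By Proposition 4.2, each of the $O(L^3)$ calls costs $O(K^3pL^c)$, even with $\omega=3$. ∎

The data may depend on the arrangement in any way, and they need not follow the Gaussian model. The dependence on $p$ is optimal up to logarithms. Indeed $\operatorname{tr}(X^\star)^{-1}=\operatorname{tr}C$ depends on every $x_i^2$, so a high-accuracy algorithm must read all $p$ moments.

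## 7 Discussion

We have replaced asymptotic convergence to the CARGO estimate by finite termination with a certified relative error. The total cost is nearly linear for homogeneous alloys. For every arrangement it has a smaller exponent than nested dissection in three dimensions.

The cost bounds treat the number of types and the lattice density as constants, and they depend polynomially on $K$. They count exact arithmetic operations. The constants and logarithmic factors are large, and we have not tested the method numerically. It is aimed at large supercells and offers no advantage on the 24-atom samples of Liu et al. We do not know whether nearly linear time is possible for every arrangement. The obstacle in our analysis is a cube of side about $p^{1/4}$ carrying about $p^{1/2}$ slow modes, which the trace bound does not exclude.
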